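# Difference-in-Differences Estimators of Long-Run Effects in Short Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the effect of a permanent treatment change, in a panel that may be much shorter than the time this effect takes to build up. Effects may be heterogeneous, nonlinear, and depend on infinitely many lags. Treatments before period one are unobserved. If effects are stable over time and the treatment process is in steady state, those unobserved treatments reveal the lags that the panel is too short to follow. Two periods identify the long-run effect, up to an error proportional to how often changes follow one another. When groups switch at their own unobserved rates, and enough of them are slow, $T$ periods reach a horizon of order $T^2$. In symmetric binary designs, our error bound is then asymptotically the smallest possible, including its constant. With $G$ groups, the minimax rate is $1/(T\min\{T,\log G\})$.

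## 1 Introduction

We consider a panel of $G$ groups observed for $T$ periods, and a treatment whose lags may affect the outcome. Our goal is the long-run effect: how much the outcome eventually moves after a permanent change in treatment. With linear lags, this is also the total effect of one dose over all later periods, which a cost-benefit analysis compares to the dose's cost.

De Chaisemartin and D'Haultfœuille (2020), hereafter dCDH, propose difference-in-differences (DID) estimators for non-binary, non-absorbing treatments with dynamic effects. Their analysis is limited at both ends of the panel. Effects arriving after period $T$ are missing from their cost-benefit parameter. Treatments received before period one may still affect outcomes, and their remedy for this initial-conditions problem is to rule out distant lags.

We show that the second problem can solve the first. Suppose that as many groups took up a treatment $k$ periods ago as take it up today, for every $k$. Then today's treated groups are collectively experiencing every lag of the effect. Their outcome evolution, relative to that of untreated groups, adds those lags up. What the panel misses at its end, it inherits at its start. This remains true, up to an error that we bound, when past dates of change are unknown and effects are heterogeneous and nonlinear.

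Let $M$ bound the size of the effect times its mean lag. Without a restriction linking the past to the sample, no estimand can guarantee an error below $M/(T-1)$, even in a randomized experiment. In steady state, we obtain four results.

First, regress the outcome's first difference on the treatment's first difference, instrumenting by the treatment's level. In any steady-state design, the coefficient is close to a convex combination of switchers' long-run effects when treatment changes seldom follow one another (Theorem 1).

Second, suppose that each group changes treatment at its own unobserved rate. Future treatments then yield instruments that put non-negative weights on all groups and concentrate on the slowest. The best one has an error of at most $M/H$, where the horizon $H$ is identified from the treatment data. If slow groups have polynomial mass, $H$ is at least of order $T^2$ (Theorem 2).

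Third, in every symmetric binary design with $T$ odd, no estimand can guarantee an error below $M/(\sqrt H+\sqrt{2T})^2$. Our bound is thus asymptotically exact when $H/T\to\infty$ (Theorem 3).

Fourth, with $G$ groups the attainable horizon is of order $T\min\{T,\log G\}$ (Theorem 4). Adding groups therefore extends the horizon, until it reaches $T^2$.

These results need assumptions that dCDH do not make: a steady state, effects that are stable over calendar time, and parallel trends across baseline treatments. They suit treatments that have long been turning over, such as union membership or local taxes without a trend. They do not cover a one-off wave of reforms.

Section 2 presents the model, Section 3 the estimators, and Section 4 the lower bounds. Proofs are in the Appendix.

### Related literature

Heterogeneity-robust DID estimators, including those of Dukes et al. (2026) for sustained strategies, target horizons observed in the panel. De Chaisemartin and D'Haultfœuille (2025) evaluate other treatment paths in a linear model with group-specific coefficients and finitely many lags. Other routes to long-run effects use a long panel (Chudik et al., 2015), or an observed state that summarizes the past (Tran et al., 2024). We use neither.

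The closest antecedent is Pakes and Griliches (1984). They estimate linear distributed lags in short panels, by restricting either the relation between pre-sample and in-sample regressors or the form of the lag distribution. That cross-sectional variation reflects long-run responses is also an old idea (Baltagi and Griffin, 1984), as is instrumenting differences by levels (Anderson and Hsiao, 1982; Griliches and Hausman, 1986). Our contributions are the nonparametric causal interpretation, the $T^2$ horizon, and the matching lower bounds.

Chernozhukov et al. (2013) use time homogeneity to bound effects in nonseparable panels, and study how the bounds shrink with $T$. Huber (2026) instruments levels by changes in a model without lagged effects. Argañaraz et al. (2026) show that time-varying effects make outcome trends depend on the baseline treatment. We attribute that dependence to lags, and Section 3.5 gives a variant that allows for both.

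Our first lemma is a rate-conservation argument (Miyazawa, 1994). The horizon comes from Gaussian quadrature (Szegő, 1975). The finite-sample lower bound uses moment matching, and its logarithmic gain has analogues in Wu and Yang (2016) and Vinayak et al. (2019).

## 2 Setup, design, and identifying assumptions

### 2.1 Setup

**Data.** We observe $(Y_{g,t},D_{g,t})_{1\le t\le T}$ for $G$ i.i.d. groups, and we drop the index $g$. Outcomes have finite variances. Treatments lie in a closed set $\mathcal D$ with $\{0,1\}\subset\mathcal D\subset[0,1]$. The first-difference operator is $\Delta$.

**Potential outcomes.** $D_t$ is defined for every integer $t$, but is unobserved outside $\{1,\dots,T\}$. A history is a sequence $h=(h_0,h_1,\dots)$ in $\mathcal D$, where $h_k$ is the $k$th lag. Potential outcomes are $Y_t(h)$, and $Y_t=Y_t(D_t,D_{t-1},\dots)$. This notation rules out anticipation.

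**Types.** Each group has an unobserved type $\xi$, of arbitrary dimension. It indexes both the group's treatment process and its effects, so the two may be arbitrarily related across groups.

### 2.2 Design

**Design Restriction 1 (Steady state).** *Conditional on $\xi$, $(D_t)_{t\in\mathbb Z}$ is strictly stationary. Moreover, $P(D_2\ne D_1)>0$.*

The restriction concerns the unobserved past, but it has testable implications. For instance, the distribution of $(D_t,D_{t+1})$ cannot vary with $t$. Our sharper results concern two special cases, in which each group has a switching rate $X=X_\xi\in[0,1]$.

**Design 1 (Binary treatment, group-specific entry and exit).** *$\mathcal D=\{0,1\}$ and, conditional on $\xi$, $(D_t)$ is a Markov chain with entry probability $p^+_\xi$ and exit probability $p^-_\xi$. We let $X=(p^+_\xi+p^-_\xi)/2$.*

**Design 2 (Arbitrary doses, group-specific revision rate).** *Conditional on $\xi$, $D_t=V_{N_t}$. The sequence $(V_i)_{i\in\mathbb Z}$ is stationary, with $V_i\neq V_{i+1}$. The counter $(N_t)$ is independent of it, with $N_1=0$ and i.i.d. Bernoulli$(X)$ increments.*

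In Design 2, doses may be discrete or continuous, and arbitrarily dependent over time. We call a design *symmetric binary* if it is in Design 1 with $p_\xi^+=p_\xi^-$ and $P(D_1=1|\xi)=1/2$. Such a design is also in Design 2.

### 2.3 Identifying assumptions

**Assumption 1 (Stable effects).** *$Y_t(h)=Y_t(\mathbf 0)+m_\xi(h)$ for a measurable $m$. There are $b_{\xi,k}\ge0$ and finite constants $B$ and $M$ such that*
$$|m_\xi(h)-m_\xi(h')|\le\sum_{k\ge0}b_{\xi,k}|h_k-h'_k|,\qquad \sum_k b_{\xi,k}\le B,\qquad \sum_k k\,b_{\xi,k}\le M.$$

Lags may interact and have different signs, and their number is unrestricted. If $m_\xi(h)=\sum_k\beta_{\xi,k}h_k$ with $\beta_{\xi,k}\ge 0$, then $M$ bounds the total effect times the mean lag. We write $m_t=m_\xi(D_t,D_{t-1},\dots)$.

**Assumption 2 (Parallel trends).** *For $2\le t\le T$, $E[\Delta Y_t(\mathbf 0)|D_1,\dots,D_T]=E[\Delta Y_t(\mathbf 0)]$.*

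This is the usual condition on the never-treated outcome. dCDH point out that, with dynamic effects, groups with different baseline treatments then generally have different status-quo trends. That difference is our source of information.

## 3 Target parameters and estimators

### 3.1 Long-run effects

**Definition.** Let $\mu_\xi(v)=m_\xi(v,v,\dots)$ be the effect of receiving dose $v$ forever, extended to $[0,1]$ by linear interpolation. A switcher's long-run effect is
$$S=\frac{2}{(\Delta D_2)^2}\int_{D_1}^{D_2}\big[\mu_\xi(v)-\mu_\xi(D_1)\big]\,dv,$$
with $S=0$ for stayers. This is a convex average, over $v$ between $D_1$ and $D_2$, of the per-unit effect of moving permanently from the status quo $D_1$ to $v$. It equals $\mu_\xi(1)-\mu_\xi(0)$ for a binary treatment, and $\sum_k\beta_{\xi,k}$ with linear lags. Let
$$\delta_\infty=\frac{E[(\Delta D_2)^2S]}{E[(\Delta D_2)^2]},\qquad \delta_\infty(q)=\frac{E[q(X)(\Delta D_2)^2S]}{E[q(X)(\Delta D_2)^2]}\quad\text{for }q\ge 0.$$
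For a binary treatment, $\delta_\infty$ is switchers' average long-run effect. Both parameters are non-negative whenever every $m_\xi$ is increasing.

**A benchmark.** Two models are *equivalent* if they generate the same distribution of the observed data.

**Proposition 1.** *Take any $T\ge2$, $M>0$ and distribution of $(D_1,\dots,D_T)$. There are two equivalent models with that treatment distribution, satisfying Assumptions 1 and 2, in which all switchers have $S=M/(T-1)$ and $S=-M/(T-1)$, respectively. In both, the treatment is constant up to period one.*

Thus, even a known and uneventful past leaves an error of $M/(T-1)$.

### 3.2 Estimation with two periods

**Estimand.** Let
$$\theta=\frac{\mathrm{Cov}(\Delta Y_2,D_2)}{\mathrm{Cov}(\Delta D_2,D_2)}.$$
With a binary treatment, $\theta$ is the DID between groups treated and untreated at period two, divided by the same DID for the treatment. Most of those groups may be stayers.

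With the convention $0/0=0$, define
$$A_\xi=\tfrac12E[(\Delta D_2)^2|\xi],\qquad \delta_{\xi}=\frac{E[(\Delta D_2)^2S|\xi]}{2A_\xi},\qquad u_{\xi,i}=\frac{E\big[|\Delta D_2\,\Delta D_{2-i}|\,\big|\,\xi\big]}{2A_\xi},$$
and $R_\xi=E[\Delta m_2\,D_2|\xi]$. For a binary treatment, $u_{\xi,i}$ is the probability that a switch was preceded by another one exactly $i$ periods earlier.

**Lemma 1.** *Under Restriction 1 and Assumption 1, $E[\Delta D_2\,D_2|\xi]=A_\xi$ and*
$$|R_\xi-A_\xi\delta_\xi|\le 2A_\xi\sum_{k\ge1}b_{\xi,k}\sum_{i=1}^k u_{\xi,i}.$$

**Theorem 1.** *Suppose that Restriction 1 and Assumptions 1 and 2 hold.*

1. *$|\theta-\delta_\infty|\le 2M\bar u$, where $\bar u=E[A_\xi\sup_{i\ge1}u_{\xi,i}]/E[A_\xi]$.*
2. *If $b_{\xi,k}=0$ for $k>K$, and successive treatment changes are always more than $K$ periods apart, then $\theta=\delta_\infty$.*

**Interpretation.** In Point 2, two periods identify the long-run effect exactly, however large $K$ is. Point 1 requires no Markov property. If each type's supremum is reached at $i=1$, then $\bar u=E|\Delta D_3\Delta D_2|/E[(\Delta D_2)^2]$, which is identified with three periods. Rare changes make the bias small. They also make the first stage $E[A_\xi]$ small, so precision requires many groups.

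### 3.3 Estimation with $T$ periods

**Instruments.** Theorem 1 suggests focusing on slow groups, but $X$ is unobserved. For $0\le j\le T-2$, let
$$Z_j=2^{-j}\sum_{i=0}^j\binom ji D_{2+i}\ \ \text{in Design 1},\qquad Z_j=D_2\,1\{D_2=\dots=D_{2+j}\}\ \ \text{in Design 2}.$$

**Lemma 2.** *Under Restriction 1, in Designs 1 and 2, $u_{\xi,i}\le X$ for all $i\geq 1$. Moreover, there are $c_{\xi,j}$ such that*
$$E[Z_j|\xi,(D_t)_{t\le2}]=(1-X)^jD_2+c_{\xi,j}.$$

For a polynomial $q(x)=\sum_{j=0}^{T-2}q_j(1-x)^j$, let $Z_q=\sum_jq_jZ_j$ and
$$\theta_q=\frac{\mathrm{Cov}(\Delta Y_2,Z_q)}{\mathrm{Cov}(\Delta D_2,Z_q)}.$$
Let $\nu$ be the measure on $[0,1]$ defined by $\nu(I)=E[A_\xi1\{X\in I\}]$. It has no atom at zero. Lemma 2 implies that
$$\mathrm{Cov}(\Delta D_2,Z_q)=\int q\,d\nu,\qquad \mathrm{Cov}(\Delta Y_2,Z_q)=E[q(X)R_\xi].\tag{1}$$
We can therefore weight groups by any polynomial of degree at most $T-2$ in their unobserved switching rate.

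**The horizon of a panel.** For $T\ge3$, let $n=\lfloor (T-1)/2\rfloor$ and define $H$ by
$$\frac1H=\min\left\{\frac{2\int xf(x)^2\,d\nu(x)}{\int f(x)^2\,d\nu(x)}:\ \deg f\le n-1,\ \int f^2d\nu>0\right\}.\tag{2}$$
Let $q^*=f^2$ for a minimizer $f$. By (1), both $H$ and $q^*$ can be computed from the distribution of the observed treatments.

To describe the supply of slow groups, we use the following condition, for some $\alpha>1$ and $0<c_0\le C_0$:
$$c_0x^\alpha\le\nu([0,x])\le C_0x^\alpha\quad\text{for all }x\in[0,1].\tag{3}$$
In Design 1, (3) holds with $\alpha=3$ if $(p^+_\xi,p^-_\xi)$ has a density on $[0,1]^2$ bounded away from zero and infinity.

**Theorem 2.** *Suppose that Restriction 1 and Assumptions 1 and 2 hold, in Design 1 or 2, and that $T\ge3$.*

1. *If $q\ge0$ on $[0,1]$, $\deg q\le T-2$ and $\int q\,d\nu>0$, then*
$$|\theta_q-\delta_\infty(q)|\le 2M\,\frac{\int xq\,d\nu}{\int q\,d\nu}.$$
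*In particular, $|\theta_{q^*}-\delta_\infty(q^*)|\le M/H$.*
2. *Under (3), $H\ge cT^2$, where $c>0$ depends only on $(\alpha,c_0,C_0)$.*
3. *If $\nu$ has a density proportional to $x^{\alpha-1}(\bar x-x)^{\beta-1}$ on $[0,\bar x]$, then $H/T^2\to1/(2\bar x\,j_{\alpha-1}^2)$ as $T\to\infty$. Here $j_{a}$ is the first positive zero of the Bessel function $J_a$.*

**Interpretation.** $H$ takes the place of $T-1$ in Proposition 1. For example, in a symmetric binary design with $X$ uniform on $[0,0.1]$, panels of 3, 5 and 11 periods have horizons of $7.5$, $14.1$ and $50.7$. The square arises because a polynomial of degree $T$ can concentrate within $1/T^2$ of the end of an interval. Only two waves of outcomes are used.

The parameter $\delta_\infty(q^*)$ gives more weight to slow switchers. It equals $\delta_\infty$ if there is no selection of long-run effects on switching rates:
$$E[A_\xi\delta_\xi|X]=\delta_\infty E[A_\xi|X].\tag{4}$$
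Even under (4), the shape of the dynamic response may vary freely with $X$.

**No sign reversal.** In Design 1, the estimand is exactly a convex combination of event-study effects. Let
$$\delta_{\xi,\ell}=E\big[m_\xi(\mathbf 1_\ell,D_{1-\ell},D_{-\ell},\dots)-m_\xi(\mathbf 0_\ell,D_{1-\ell},D_{-\ell},\dots)\,\big|\,\xi\big]$$
be the effect of being treated rather than untreated in the last $\ell$ periods.

**Proposition 2.** *Under the conditions of Theorem 2, in Design 1 with $X\le1/2$,*
$$\theta_{q^*}=\sum_{\ell\ge1}E[w_{\xi,\ell}\,\delta_{\xi,\ell}],\qquad w_{\xi,\ell}=\frac{q^*(X)A_\xi}{\int q^*d\nu}\,2X(1-2X)^{\ell-1}.$$
*The weights are non-negative and sum to one. For every integer $k\geq 0$, horizons $\ell>k$ receive a total weight of at least $(1-1/H)^k$.*

The proof uses only the boundedness of $m$, so this interpretation does not require that effects fade.

### 3.4 Inference

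Let $a_j=\mathrm{Cov}(\Delta D_2,Z_j)$ and $a'_j=\mathrm{Cov}(\Delta Y_2,Z_j)$. For $0\le i,j<n$, form the matrices $\mathbf A=(a_{i+j})$, $\mathbf A_1=(a_{i+j}-a_{i+j+1})$ and $\mathbf B=(a'_{i+j})$. If $\mathbf A$ is invertible, $1/(2H)$ is the smallest eigenvalue of $\mathbf A^{-1}\mathbf A_1$. With $\mathbf f$ its eigenvector, $\theta_{q^*}=\mathbf f^\top\mathbf B\mathbf f/\mathbf f^\top\mathbf A\mathbf f$. Sample covariances give estimators $\hat\theta$ and $\hat H$.

**Proposition 3.** *Suppose that the conditions of Theorem 2 hold, $T$ is fixed, and $\nu$ has at least $n$ support points. Then $\sqrt G(\hat\theta-\theta_{q^*},\hat H-H)$ is asymptotically normal. Let $\hat\sigma_\pm/\sqrt G$ be the delta-method standard errors of $\hat\theta\pm M/\hat H$. If the corresponding asymptotic variances are positive, then*
$$\Big[\hat\theta-M/\hat H-z_{1-\eta/2}\,\hat\sigma_-/\sqrt G,\ \ \hat\theta+M/\hat H+z_{1-\eta/2}\,\hat\sigma_+/\sqrt G\Big]$$
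*covers $\delta_\infty(q^*)$ with asymptotic probability at least $1-\eta$.*

The point estimator does not depend on $M$, so the interval can be reported for a range of values.

### 3.5 Extensions

**Time-varying effects.** Suppose that Assumption 1 holds at $t=1$ only, and replace Assumption 2 by $E[Y_1(\mathbf 0)|\xi,D_1,\dots,D_T]=E[Y_1(\mathbf 0)|\xi]$. Let $Z_q^-$ be $Z_q$ computed one period earlier. By Lemma 2 and stationarity,
$$E[Y_1(Z_q^--Z_q)]=-E[q(X)\,m_1\Delta D_2].$$
By (5) below, this equals $E[q(X)R_\xi]$. With this numerator, Theorem 2 therefore holds for the period-one effect function, however effects vary over time.

**Departures from the steady state.** With linear lags common to all groups, Assumptions 1 and 2 alone give $\theta=\sum_k\beta_k\omega_k$, where $\omega_k=\mathrm{Cov}(\Delta D_{2-k},D_2)/\mathrm{Cov}(\Delta D_2,D_2)$. The error is at most $\epsilon M$ whenever $|\omega_k-1|\le\epsilon k$ for all $k$. In this case, a slow drift in the flow of changes has a proportionally small cost.

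## 4 Optimality

The next results apply to all estimands and estimators, including nonlinear ones that use every wave of outcomes. The models we construct satisfy parallel trends even conditional on $\xi$ and the entire treatment history.

### 4.1 Identification

**Theorem 3.** *Let $T\ge3$ be odd and $M>0$. Take any symmetric binary design satisfying Restriction 1, with horizon $H$. Consider the symmetric binary models that satisfy Restriction 1 and Assumptions 1 and 2, and have the same distribution of $(D_1,\dots,D_T)$.*

1. *Two of them are equivalent and have, for all switchers, $S=\tau$ and $S=-\tau$ respectively, where*
$$\tau=\frac{M}{(\sqrt H+\sqrt{2T})^2}.$$
2. *Two of them are equivalent and have $\delta_\infty=\tau'$ and $\delta_\infty=-\tau'$ respectively, where*
$$\tau'\ge\frac{2M}{9}\,\frac{\int\min\{x,1/T\}\,d\nu(x)}{\nu([0,1])}.$$

**Interpretation.** Point 1 applies to every weighted average of long-run effects. With Theorem 2, it places the smallest worst-case error between $M/(\sqrt H+\sqrt{2T})^2$ and $M/H$. These bounds are asymptotically equal under (3). Point 2 shows that reweighting is necessary: without a condition like (4), the error for $\delta_\infty$ itself cannot vanish faster than $1/T$.

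### 4.2 Estimation

High-degree instruments are noisy, so a finite sample may not reach the horizon $H$. Fix Design 1 or 2, and constants $\alpha>1$ and $0<c_0\le(\alpha-1)/(2\alpha)\le C_0$. Let $\mathcal P$ be the set of models in that design that satisfy Restriction 1, Assumptions 1 and 2, (3), (4), and the normalizations
$$\sum_k(1+k)b_{\xi,k}\le1,\qquad E[(\Delta Y_2)^2]\le1.$$

**Theorem 4.** *There are $c,C>0$, depending only on $(\alpha,c_0,C_0)$, such that for all $T\ge3$ and $G\ge T^{8\alpha+8}$,*
$$\frac{c}{T\min\{T,\log G\}}\le\inf_{\hat\delta}\sup_{P\in\mathcal P}E_P|\hat\delta-\delta_\infty|\le\frac{C}{T\min\{T,\log G\}}.$$
*The upper bound is attained by a truncated sample analogue of $\theta_q$, for an explicit $q$.*

With polynomially many groups, the horizon is of order $T\log T$. The full $T^2$ requires exponentially many. We have not tried to optimize the exponent $8\alpha+8$.

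## Appendix: Proofs

We use three classical facts.

**(F1)** There is a measure $\sum_{i=1}^kw_i\delta_{x_i}$, with $k\le n$, $w_i>0$ and $0<x_1<\dots<x_k\le1$, that has the same moments as $\nu$ up to degree $2n-1$. If $\nu$ has at least $n$ support points, then $k=n$ and the $x_i$ are the zeros of its $n$th orthogonal polynomial (Szegő, 1975, Sections 3.3 and 3.4). Otherwise, it is $\nu$ itself. Substituting this measure in (2) and taking a Lagrange polynomial for $f$ gives $1/H=2x_1$.

**(F2)** The Jacobi polynomial $P_K^{(a,b)}$ is orthogonal to polynomials of lower degree for the weight $(1-y)^a(1+y)^b$ on $[-1,1]$. If $a\ge b\ge0$, its modulus on $[-1,1]$ is largest at $1$. If $\cos\phi_K$ is its largest zero, then $K\phi_K\to j_a$ (Szegő, 1975, Theorems 7.32.1 and 8.1.2).

**(F3)** A polynomial of degree $K$ bounded by one on an interval of length $x_0$ has a derivative bounded by $2K^2/x_0$ there (Markov's inequality).

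### A.1 Proposition 1

Set $D_t=D_1$ for $t\le1$, $m_\xi(h)=\pm Mh_{T-1}/(T-1)$, and $Y_t(\mathbf 0)=-m_t$. For $1\le t\le T$, $m_t=\pm MD_1/(T-1)$ does not depend on $t$. Hence Assumption 2 holds, and $Y_t=0$ in both models. ∎

### A.2 Lemma 1 and Theorem 1

By stationarity, $E[D_2^2|\xi]=E[D_1^2|\xi]$, so $E[\Delta D_2D_2|\xi]=A_\xi$. Likewise $E[m_2D_2|\xi]=E[m_1D_1|\xi]$, so
$$R_\xi=-E[m_1\Delta D_2|\xi].\tag{5}$$
Let $\Phi(v)=\int_0^v\mu_\xi$. Then
$$\tfrac12(\Delta D_2)^2S=\Phi(D_2)-\Phi(D_1)-\mu_\xi(D_1)\Delta D_2.$$
The first two terms on the right have the same conditional mean, so $A_\xi\delta_\xi=-E[\mu_\xi(D_1)\Delta D_2|\xi]$. With (5),
$$R_\xi-A_\xi\delta_\xi=-E\big[(m_1-\mu_\xi(D_1))\Delta D_2\,\big|\,\xi\big].$$
By Assumption 1,
$$|m_1-\mu_\xi(D_1)|\le\sum_{k\ge1}b_{\xi,k}|D_{1-k}-D_1|\le\sum_{k\ge1}b_{\xi,k}\sum_{i=1}^k|\Delta D_{2-i}|.$$
This proves Lemma 1.

Next, $E[\Delta m_2|\xi]=E[\Delta D_2|\xi]=0$. So for any bounded function $Z$ of $(D_1,\dots,D_T)$, Assumption 2 gives
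$$\mathrm{Cov}(\Delta Y_2,Z)=E[\Delta m_2Z],\qquad\mathrm{Cov}(\Delta D_2,Z)=E[\Delta D_2Z].\tag{6}$$
Hence $\theta=E[R_\xi]/E[A_\xi]$, while $\delta_\infty=E[A_\xi\delta_\xi]/E[A_\xi]$. The bound in Lemma 1 is at most $2MA_\xi\sup_iu_{\xi,i}$, which gives Point 1. Under the conditions of Point 2, every term of that bound is zero. ∎

### A.3 Lemma 2 and Equation (1)

All statements are conditional on $\xi$. The bound on $u_{\xi,i}$ is trivial if $A_\xi=0$.

*Design 1.* Let $\bar d=P(D_1=1)$ and $\rho=1-2X$. Then $E[D_{2+i}-\bar d\,|\,(D_t)_{t\le2}]=\rho^i(D_2-\bar d)$. The binomial theorem and $(1+\rho)/2=1-X$ give the formula for $Z_j$.

Entries and exits are equally frequent, so the treatment just after a switch has mean $1/2$. The probability of a switch from state $d$ is $X+(p^--p^+)(d-1/2)$. Hence
$$u_{\xi,i}=X-(p^--p^+)(1/2-\bar d)(1-\rho^{i-1}).$$
As $1/2-\bar d=(p^--p^+)/(4X)$ and $|\rho|\le1$, this is at most $X$.

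*Design 2.* The event $\{D_2=\dots=D_{2+j}\}$ is $\{N_{2+j}=N_2\}$. It has probability $(1-X)^j$ and is independent of $(D_t)_{t\le2}$, which gives the formula for $Z_j$.

Let $\kappa=E[(V_1-V_0)^2]$, so that $2A_\xi=X\kappa$. Revisions occur at two given dates with probability $X^2$. The Cauchy–Schwarz inequality conditional on $(N_t)$ then gives $E|\Delta D_2\Delta D_{2-i}|\le X^2\kappa$.

To obtain (1), take $Z=Z_q$ in (6) and condition on $\xi$ and $(D_t)_{t\le2}$. The terms $c_{\xi,j}$ drop out because $\Delta m_2$ and $\Delta D_2$ have mean zero given $\xi$. ∎

### A.4 Theorem 2

Below, $c$ and $C$ denote positive constants that depend only on $(\alpha,c_0,C_0)$. Let $r$ be the smallest integer with $2r>\alpha+1$.

**Lemma 3.** *Suppose that (3) holds. For integers $K,s\ge1$, let $\Lambda=sK^2$. There is a polynomial $f$ of degree at most $rsK$, not depending on $\nu$, such that $q=f^2$ satisfies*
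$$\int q\,d\nu\ge c\Lambda^{-\alpha},\qquad\int xq\,d\nu\le C\Lambda^{-\alpha-1},\qquad\sum_j|q_j|\le6^{2rK}.$$

*Proof.* Let $\mathsf T_i$ be the Chebyshev polynomials, and let
$$F(y)=\sum_{|i|<K}\frac{K-|i|}{K^2}\,\mathsf T_{|i|}(2y-1).$$
By Fejér's identity, $F(\cos^2\phi)=[\sin(K\phi)/(K\sin\phi)]^2$. So on $[0,1]$,
$$0\le F(y)\le\min\{1,1/(K^2(1-y))\}.$$
Since $2\phi/\pi\le\sin\phi\le\phi$ on $[0,\pi/2]$, we also have $F(y)\ge4/\pi^2$ when $1-y\le K^{-2}$.

Take $f(x)=yF(y)^r$ with $y=(1-x)^s$. If $x\le1/(2\Lambda)$, then $1-y\le sx\le1/(2K^2)$, so $q(x)\ge c$. With (3), this gives the first bound.

If $sx\le1$, then $1-y\ge sx/2$, so $f\le(2/(\Lambda x))^r$. If $sx>1$, then $1-y\ge1/2$ and $y\le e^{-sx}\le r!\,(sx)^{-r}$, so $f\le r!\,(2/(\Lambda x))^r$. Thus $q(x)\le C\min\{1,(\Lambda x)^{-2r}\}$. Splitting $[0,1]$ at the points $2^i/\Lambda$ and using (3),
$$\int xq\,d\nu\le C\Lambda^{-\alpha-1}\sum_{i\ge0}2^{i(\alpha+1-2r)}\le C\Lambda^{-\alpha-1}.$$

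Finally, the coefficients of $\mathsf T_i(2y-1)$ alternate in sign, so their absolute values sum to $\mathsf T_i(3)\le6^i$. The polynomial $F$ is a convex combination of these, and the sum of absolute coefficients is submultiplicative. ∎

*Point 1.* By (1), $\theta_q-\delta_\infty(q)=E[q(X)(R_\xi-A_\xi\delta_\xi)]/\int q\,d\nu$. By Lemmas 1 and 2, $|R_\xi-A_\xi\delta_\xi|\le2MXA_\xi$. The claim follows.

*Point 2.* If $n-1\ge r$, use in (2) the polynomial of Lemma 3 with $s=1$ and $K=\lfloor(n-1)/r\rfloor$. This gives $H\ge cK^2\ge cT^2$. Otherwise $T$ is bounded, and $H\ge1/2$ suffices.

*Point 3.* The $n$th orthogonal polynomial of $\nu$ is $P_n^{(\alpha-1,\beta-1)}(1-2x/\bar x)$. By (F1) and (F2), $x_1=\bar x\sin^2(\phi_n/2)\sim\bar x\,j_{\alpha-1}^2/T^2$. ∎

### A.5 Propositions 2 and 3

*Proposition 2.* Fix a type with $A_\xi>0$. By (5), $R_\xi=2X\,\mathrm{Cov}(m_1,D_1|\xi)$, and similarly $A_\xi=2X\,\mathrm{Var}(D_1|\xi)$. So
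$$R_\xi/A_\xi=E[m_1|\xi,D_1=1]-E[m_1|\xi,D_1=0].$$
Since $2X\le1$, the chain can be generated as follows. In each period, with probability $2X$, the treatment is redrawn from the Bernoulli$(\bar d)$ distribution, and otherwise it is kept. The last redraw up to period one occurs at $2-\ell$ with probability $2X(1-2X)^{\ell-1}$. Given that date, the value drawn is independent of the earlier history, which has its stationary distribution. Hence
$$R_\xi/A_\xi=\sum_{\ell\ge1}2X(1-2X)^{\ell-1}\delta_{\xi,\ell},$$
and (1) gives the decomposition. The weight on $\ell>k$ is $\int(1-2x)^kq^*d\nu/\int q^*d\nu$. By Jensen's inequality and (2), it is at least $(1-1/H)^k$. ∎

*Proposition 3.* The matrix $\mathbf A$ is positive definite. By (F1), $\mathbf A$ and $\mathbf A_1$ are diagonal in the basis of Lagrange polynomials, and the eigenvalues of $\mathbf A^{-1}\mathbf A_1$ are $x_1,\dots,x_n$. These are distinct and positive, so $(\theta_{q^*},H)$ is a smooth function of $(a_j,a'_j)_j$ near its true value. The $Z_j$ are bounded, so the central limit theorem and the delta method apply.

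By Theorem 2, the interval covers $\delta_\infty(q^*)$ whenever it contains both $\theta_{q^*}-M/H$ and $\theta_{q^*}+M/H$. Each of its two endpoints fails with limiting probability $\eta/2$. ∎

### A.6 A family of models

Take a symmetric binary design with $\xi=X$ distributed as $\pi$. Then $\nu(dx)=x\,\pi(dx)/2$. Given $X=x$, an observed path with $k$ switches has probability $\frac12x^k(1-x)^{T-1-k}$.

Fix an odd integer $L$ and functions $\tau(x)$ and $v(x)$. For $x>0$, let $\rho=1-2x$ and
$$\gamma(x)=\frac{\tau(x)(1-v(x))}{1-\rho^L},\qquad m_x(h)=(\tau(x)-\gamma(x))\,h_{T-1}+\gamma(x)\,h_{T-1+L}.$$
For $x=0$, let $m_0(h)=\tau(0)h_0$. Every switcher has $S=\tau(X)$. Since $L$ is odd,
$$1-\rho^L\ge\frac{2Lx}{1+2Lx}.\tag{7}$$
Indeed, $\rho^L\le e^{-2Lx}\le1/(1+2Lx)$ if $\rho\ge0$, and $\rho^L<0$ otherwise.

The chain is reversible, so for $i\ge0$, $E[D_{1-i}-\frac12\,|\,X,D_1,\dots,D_T]=(1-2X)^i(D_1-\frac12)$. It follows that for $2\le t\le T$,
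$$E[\Delta m_t|X,D_1,\dots,D_T]=2X\tau(X)v(X)(1-2X)^{T-t}(D_1-\tfrac12).\tag{8}$$

To generate outcomes, take a constant $\sigma\ge\sum_{t=2}^T|\Delta m_t|$. Set $Y_1=0$ and $\Delta Y_t=\sigma\varepsilon_t$. Given $X$ and the entire treatment history, $\varepsilon\in\{-1,1\}^{T-1}$ has probability
$$2^{-(T-1)}\Big(1+\sigma^{-1}\sum_{t=2}^T\varepsilon_t\Delta m_t\Big).$$
Then $\Delta Y_t$ has conditional mean $\Delta m_t$, so $Y_t(\mathbf 0):=Y_t-m_t$ satisfies parallel trends.

Let $e_t=E[\Delta m_t|D_1,\dots,D_T]$. Let $P$ be the distribution of one group's observed data, and $P_0$ the one obtained with $m=0$. Then $dP/dP_0=1+\sigma^{-1}\sum_t\varepsilon_te_t$, and
$$\chi^2(P,P_0)=\sigma^{-2}\sum_{t=2}^TE[e_t^2].\tag{9}$$

If $v=0$, then $e_t=0$ by (8), so the models built from $\tau$ and $-\tau$ are equivalent. In that case $|\tau-\gamma|\le|\gamma|$. By (7), Assumption 1 then holds provided that, for $\pi$-almost all $x>0$,
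$$|\tau(x)|\,(L+2T-2)\Big(1+\frac1{2Lx}\Big)\le M.\tag{10}$$

### A.7 Theorem 3

*Point 1.* Here $T=2n+1$. With $(w_i,x_i)$ from (F1), let $\pi'$ put mass $2w_i/x_i$ on each $x_i$ and the remaining mass on zero. To check that this remainder is non-negative, consider
$$Q(x)=\frac{1-\prod_i(1-x/x_i)^2}{x}.$$
This is a polynomial of degree at most $2n-1$, with $Q(x_i)=1/x_i$ and $Q(x)\le1/x$ for $x>0$. Therefore
$$\sum_i\frac{2w_i}{x_i}=2\int Q\,d\nu\le\pi((0,1])\le1.$$

By (F1), $\pi'$ and $\pi$ have the same moments up to degree $2n=T-1$. They thus generate the same distribution of $(D_1,\dots,D_T)$. Under $\pi'$, every $x>0$ satisfies $2x\ge1/H$.

Apply Section A.6 to $\pi'$, with $v=0$, the constant $\tau$ of the theorem, and $L$ the odd integer in $[\sqrt{2TH},\sqrt{2TH}+2)$. Condition (10) holds because
$$(L+2T-2)\Big(1+\frac HL\Big)=H+2T-2+L+\frac{(2T-2)H}{L}\le(\sqrt H+\sqrt{2T})^2.$$

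*Point 2.* Apply Section A.6 to $\pi$, with $v=0$, $L=T$ and $\tau(x)=2Mx/(3+6Tx)$. Condition (10) holds, and $\tau(x)\ge(2M/9)\min\{x,1/T\}$. Finally, $\delta_\infty=\int\tau\,d\nu/\nu([0,1])$. ∎

### A.8 Theorem 4

**Upper bound.** On $\mathcal P$, $|\delta_\infty|\le1$. If $T<6r$, the claim therefore holds for any estimator with values in $[-1,1]$. Otherwise, let
$$K=\max\Big\{1,\Big\lfloor\frac{\min\{T,\log G\}}{8r\log6}\Big\rfloor\Big\},\qquad s=\Big\lfloor\frac{T-2}{2rK}\Big\rfloor\ge1,$$
and take $q$ from Lemma 3. Its degree is at most $T-2$, and $cT\min\{T,\log G\}\le\Lambda\le T^2$. By Theorem 2, Lemma 3 and (4),
$$|\theta_q-\delta_\infty|\le C/\Lambda.$$

Write $\theta_q=a'/a$ for the two covariances, and let $\hat a'$ and $\hat a$ be their sample analogues. By Lemma 3, $a\ge cT^{-2\alpha}$ and $|Z_q|\le6^{2rK}\le CG^{1/4}$. Hence $E|\hat a-a|+E|\hat a'-a'|\le CG^{-1/4}$.

Let $\hat\delta$ be $\hat a'/\hat a$ truncated to $[-1,1]$, and zero if $\hat a\le0$. On the event $|\hat a-a|\le a/2$,
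$$|\hat a'/\hat a-\theta_q|\le\frac2a\big(|\hat a'-a'|+|\theta_q|\,|\hat a-a|\big).$$
The complementary event has probability at most $2E|\hat a-a|/a$, and the error on it is at most 2. So
$$E|\hat\delta-\delta_\infty|\le C/\Lambda+CT^{2\alpha}G^{-1/4}.$$
As $G\ge T^{8\alpha+8}$, the last term is at most $CT^{-2}\le C/\Lambda$.

**Lower bound.** Apply Section A.6 with $\pi$ of density $(\alpha-1)x^{\alpha-2}$. Then $\nu([0,x])=(\alpha-1)x^\alpha/(2\alpha)$, so (3) holds. Let
$$K=\min\{2T,\lceil\log_2(GT)\rceil\},\qquad x_0=\frac K{32T},\qquad L=32TK+1,\qquad\tau=\frac1{141\,TK},$$
and
$$v(x)=\frac{P_K^{(\alpha-1,0)}(1-2x/x_0)}{P_K^{(\alpha-1,0)}(1)}\,1\{x\le x_0\}.$$

*The model is in $\mathcal P$.* By (F2), $|v|\le1$ and $v(0)=1$. By (F3), $|1-v(x)|\le64TKx\le2Lx$ on $[0,x_0]$. The same bound holds for $x>x_0$, where $2Lx\ge1$. So $|1-v(x)|\le2\min\{1,2Lx\}$, and (7) gives $|\gamma|\le4\tau$. Hence
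$$\sum_k(1+k)b_{\xi,k}\le5\tau T+4\tau(T+L)\le141\,\tau TK=1,\qquad\sum_{t=2}^T|\Delta m_t|\le9\tau T\le1.$$
We may thus take $\sigma=1$. Since $\tau$ is constant, (4) holds with $\delta_\infty=\tau$. The model with $m=0$ is also in $\mathcal P$, with $\delta_\infty=0$.

*The two models are close.* Summing (8) over observed paths,
$$E|e_t|=2\tau\sum_{k=0}^{T-1}\binom{T-1}{k}\left|\int v(x)\,(1-2x)^{T-t}x^k(1-x)^{T-1-k}\,d\nu(x)\right|.$$
By (F2), $\int v(x)x^jd\nu(x)=0$ for $j<K$. The polynomials multiplying $v$ have degree below $2T$, so $e_t=0$ if $K=2T$.

Otherwise, expand those polynomials in powers of $x$. The absolute coefficients of $x^j$, weighted by $\binom{T-1}k$ and summed over $k$, are at most the coefficient of $x^j$ in $(1+2x)^{2T}$. That coefficient is at most $(4T)^j/j!$. As $v$ vanishes beyond $x_0$ and $\nu([0,1])\le1/2$,
$$E|e_t|\le\tau\sum_{j\ge K}\frac{(K/8)^j}{j!}\le\tau\sum_{j\ge K}(e/8)^j\le2\tau\,2^{-K}\le\frac1{2GT}.$$

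In both cases, $|e_t|\le1$ and (9) give $\chi^2(P,P_0)\le1/(2G)$. The total variation distance $\mathrm{TV}$ between the two samples of size $G$ is then at most $\frac12(e^{1/2}-1)^{1/2}\le1/2$. For any estimator,
$$E_{P_0}|\hat\delta|+E_P|\hat\delta-\tau|\ge\tau(1-\mathrm{TV})\ge\tau/2.$$
Since $T\le G$, we have $K\le C\min\{T,\log G\}$, which gives the lower bound. ∎
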